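\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\WMSE}{WMSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{On the Optimality of Weighted A-Optimal Item Selection:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the optimality theorem of Lee and Li (2026) for multidimensional computerized adaptive testing. The theorem says that greedy weighted A-optimal item selection, combined with maximum likelihood estimation, has optimal limiting selection frequencies and attains the information bound for the weighted mean squared error. The proof rests on one deterministic inequality for the reciprocal of the selection criterion, evaluated at the true ability. This reciprocal grows by at least a fixed amount with every item, however poor the interim estimate is, and consistency follows. Once the estimate is consistent, the same inequality shows that the growth rate is optimal. The argument also yields the companion theorem on asymptotic normality.
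\end{abstract}

\section{Introduction}

In multidimensional computerized adaptive testing (MCAT), a vector of abilities is estimated from responses to items that are chosen one at a time. A common way to choose is to evaluate the Fisher information at the current estimate and take the item that most reduces the trace of its inverse (van der Linden, 1999). This is the A-optimal rule. Mulder and van der Linden (2009) adapted such rules to tests in which some abilities are intentional and the others are nuisances.

The analysis of these rules faces a circularity: good estimates require well-chosen items, and the items are chosen using the estimates. Chang and Ying (2009) treated a single ability. For the determinant criterion, Pronzato (2010) and Freise, Gaffke, and Schwabe (2021) analyzed the adaptive form of the algorithm of Wynn (1970). Li and Zhao (2024) developed a theory for a wide class of models and criteria. Their tools include a multi-step argument that greedy selection explores all necessary experiments, a convergence theorem for stochastic optimization over a simplex, and an extension of the Robbins--Siegmund theorem. Lee and Li (2026, Theorem~4.1) proved that a weighted A-optimal rule is asymptotically optimal in MCAT by verifying the conditions of that theory and invoking its main theorems.

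This paper proves the theorem of Lee and Li directly. Let $f_t$ be the weighted trace of the inverse information after $t$ items, evaluated at the \emph{true} ability, and let $V$ be the optimal value of the criterion per item. We show that along every response sequence
\[
\frac1{f_{t+1}}-\frac1{f_t}\ \ge\ g(\rho_t,f_t).
\]
Here $\rho_t\ge1$ is bounded and tends to $1$ when the estimation error tends to $0$, and $g$ is an explicit positive continuous function with $g(1,0)\ge 1/V$. Positivity of $g$ gives linear growth of the information, and hence consistency. Continuity at $(1,0)$ then gives $tf_t\to V$. Thus one inequality, summed twice, replaces both the exploration argument and the stochastic optimization theory. No uniform law of large numbers or central limit theorem is needed for optimality.

Several ingredients come from earlier work. The progression from nondegenerate information to consistency to optimality is that of Pronzato (2010), Freise et al.\ (2021), and Li and Zhao (2024). For linear models, where the information does not depend on the parameter, greedy A-optimal design was analyzed by Madan, Singh, Tantipongpipat, and Xie (2019) and by Mussmann (2026). Mussmann bounds the increments of the reciprocal trace using the Sherman--Morrison formula and the Cauchy--Schwarz inequality, and Steps~1 and~3 of Lemma~\ref{lem:step} are essentially that computation. Our treatment of the estimator is the usual one for concave likelihoods (see, e.g., Chen, Hu, \& Ying, 1999), with a comparison of logistic Hessians as in Bach (2010). What we add is Step~2 of Lemma~\ref{lem:step}. It converts progress at an arbitrary estimate into progress at the true ability, which lets one quantity carry the whole proof.

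Section~\ref{sec:problem} describes the model, and Section~\ref{sec:methods} defines the estimator, the rule, and the risk. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discuss} discusses the scope of the argument. The Appendix contains the complete proofs.

\section{Problem Formulation}\label{sec:problem}

An examinee has an unknown ability $\theta\in\Theta\subset\mathbb{R}^d$, with true value $\theta^*$. Item $j$ has known parameters $\alpha_j\in\mathbb{R}^d$ and $b_j\in\mathbb{R}$, and is answered correctly with probability
\[
p_j(\theta)=\frac{\exp(\alpha_j^\top\theta-b_j)}{1+\exp(\alpha_j^\top\theta-b_j)}.
\]
Write $H_t=(j_1,Y_1,\dots,j_t,Y_t)$ for the first $t$ items and responses. A selection rule chooses $j_{t+1}$ from $H_t$, possibly with randomization that does not depend on $\theta$. Given $H_t$ and $j_{t+1}$, the response $Y_{t+1}$ is Bernoulli with mean $p_{j_{t+1}}(\theta)$. Expectations are taken under $\theta^*$ unless a subscript says otherwise.

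\subsection{Weighting the Abilities}

The first $d_I\ge1$ coordinates of $\theta$ are intentional, and the other $d_N=d-d_I\ge0$ are nuisance abilities. A fixed number $\delta\in(0,1]$ is the weight of the latter, and we put $W=\operatorname{diag}(I_{d_I},\delta I_{d_N})$.

\section{Methods and Evaluation Metrics}\label{sec:methods}

\subsection{Ability Estimator}

The maximum likelihood (ML) estimator $\hat\theta_t$ is any maximizer over $\Theta$ of
\[
\ell_t(\theta)=\sum_{s=1}^t\bigl\{Y_s\log p_{j_s}(\theta)+(1-Y_s)\log(1-p_{j_s}(\theta))\bigr\}.
\]
With $w_j=p_j(1-p_j)$, the item information and the cumulative information are
\[
\I_j(\theta)=w_j(\theta)\,\alpha_j\alpha_j^\top,\qquad
\Lambda_t(\theta)=\sum_{s=1}^t\I_{j_s}(\theta)=-\nabla^2\ell_t(\theta).
\]

\subsection{Item-Selection Rule}

Let $\Phi(\Sigma)=\tr(W\Sigma)$, which is the criterion $\Phi_{1,\delta}$ of Lee and Li (2026). The weighted A-optimal rule takes
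\begin{equation}\label{eq:rule}
j_{t+1}\in\operatorname*{arg\,min}_{j}\ \Phi\Bigl[\bigl\{\Lambda_t(\hat\theta_t)+\I_j(\hat\theta_t)\bigr\}^{-1}\Bigr],
\end{equation}
where $j$ ranges over the items not yet used and ties are broken arbitrarily. The rule presupposes an invertible information matrix. As in Algorithm~1 of Li and Zhao (2024), on which the original proof relies, the test therefore opens with a fixed number $t_0$ of items whose vectors $\alpha_j$ span $\mathbb{R}^d$, and \eqref{eq:rule} applies for $t\ge t_0$.

\subsection{Evaluation Metric}

The weighted mean squared error of an estimator $\tilde\theta$ is
\[
\WMSE_\delta(\tilde\theta)=\E\bigl[(\tilde\theta-\theta^*)^\top W(\tilde\theta-\theta^*)\bigr].
\]

\section{Weighted-Target Optimality and Asymptotic Normality}\label{sec:theory}

Consider tests of nondecreasing lengths $T_r\to\infty$. Almost sure limits need a joint law for these tests. As in the proofs of Lee and Li (2026), we regard the tests as initial segments of one sequence $(j_s,Y_s)_{s\ge1}$. We write $T$ for $T_r$, and limits in $T$ run through these values. The following assumptions are theirs. The first two describe alternative item pools.

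\begin{assumption}[R1: item-type reuse]\label{a:r1}
The pool consists of $M$ types $1,\dots,M$. Items of one type share their parameters, and a test of length $T$ has at least $T$ items of each type at its disposal.
\end{assumption}

Under R1 no type is ever exhausted. We then let $j_t$ denote the type of the $t$-th item, so the minimum in \eqref{eq:rule} is over all of $\{1,\dots,M\}$.

\begin{assumption}[R2: unique item parameters]\label{a:r2}
Test $r$ draws without repetition from the items $1,\dots,J_r$, where $J_r\ge T_r$ is nondecreasing.
\end{assumption}

\begin{assumption}\label{a:compact}
$\Theta$ is compact and convex, and $\theta^*$ lies in its interior.
\end{assumption}

\begin{assumption}\label{a:span}
Under R1, the vectors $\alpha_1,\dots,\alpha_M$ span $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}\label{a:growth}
There are constants $c>0$ and $T'$ such that $\Lambda_T(\hat\theta_T)\succeq cTI_d$ almost surely for all $T\ge T'$.
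\end{assumption}

\begin{assumption}\label{a:stable}
$\Lambda_T(\hat\theta_T)/T$ converges almost surely to a nonrandom positive definite matrix $\I_\infty$.
\end{assumption}

\begin{assumption}\label{a:bounded}
The parameters $(\alpha_j,b_j)$ of all items lie in a bounded set.
\end{assumption}

Under R1, let $\bar\pi_t$ be the vector of relative frequencies of the $M$ types among $j_1,\dots,j_t$. For a probability vector $\pi$ on the types, define
\[
A(\pi)=\sum_{a=1}^M\pi_a\I_a(\theta^*),\qquad F(\pi)=\Phi[A(\pi)^{-1}],\qquad V=\min_\pi F(\pi),
\]
with $F(\pi)=\infty$ if $A(\pi)$ is singular. Since $F(\pi)$ is the sum of the reciprocal eigenvalues of $W^{-1/2}A(\pi)W^{-1/2}$, it is a continuous map from the simplex to $(0,\infty]$. Under Assumption~\ref{a:span} it is finite at the uniform vector. So the minimum is attained and $0<V<\infty$.

\begin{theorem}[Weighted-target optimality; Lee \& Li, 2026, Theorem 4.1]\label{thm:opt}
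Let Assumptions \ref{a:r1}, \ref{a:compact}, and \ref{a:span} hold.
\begin{enumerate}
\item If $F$ has a unique minimizer $\pi^*$, then $\bar\pi_T\to\pi^*$ almost surely under rule \eqref{eq:rule}.
\item Under any selection rule, estimators with $\E_\theta\tilde\theta_T=\theta$ for all $\theta\in\Theta$ satisfy
\[
\liminf_{T\to\infty}\,T\cdot\WMSE_\delta(\tilde\theta_T)\ge V.
\]
\item Under rule \eqref{eq:rule}, whether or not the minimizer of $F$ is unique, the ML estimator satisfies
\[
\lim_{T\to\infty}T\cdot\WMSE_\delta(\hat\theta_T)=V.
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix.

\begin{remark}[The comparison class]\label{rem:unbiased}
Our proof of Statement~2 works for each fixed $T$, and uses only that $\theta\mapsto\E_\theta\tilde\theta_T$ has Jacobian $I_d$ at $\theta^*$. It thus covers locally unbiased estimators. This matters because exact unbiasedness cannot hold in this model. There are finitely many histories, so $\E_\theta\tilde\theta_T$ is a bounded real-analytic function on $\mathbb{R}^d$, and such a function cannot equal $\theta$ on an open set.
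\end{remark}

The estimation lemma used for Theorem~\ref{thm:opt} does not depend on the rule or the pool. With the martingale central limit theorem, it also gives the second theorem of Lee and Li.

\begin{theorem}[Asymptotic normality; Lee \& Li, 2026, Theorem 4.3]\label{thm:normal}
Under Assumption \ref{a:r1} or \ref{a:r2}, consider any selection rule for which Assumptions \ref{a:compact} and \ref{a:growth}--\ref{a:bounded} hold. Then
\begin{enumerate}
\item $\hat\theta_T\to\theta^*$ almost surely;
\item $\sqrt T(\hat\theta_T-\theta^*)\to\mathcal N(0,\I_\infty^{-1})$ in distribution;
\item $T\cdot\WMSE_\delta(\hat\theta_T)\to\Phi[\I_\infty^{-1}]$.
\end{enumerate}
\end{theorem}

This too is proved in the Appendix.

\section{Discussion and Future Work}\label{sec:discuss}

Exploration and optimality of the weighted A-optimal rule both follow from a lower bound on the increments of $1/f_t$. That bound uses no property of the interim estimate other than its distance from $\theta^*$. From the model it uses only that a change in $\theta$ multiplies each rank-one matrix $\I_j(\theta)$ by a controlled positive factor.

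The argument is specific to the weighted trace and does not replace the theory of Li and Zhao (2024) for other criteria and models. It also needs $\delta>0$, as the theorem does. Finally, it compares the selected item with an optimal mixture of types, all of which remain available. Under R2 the best items are used up, so the optimality question that Lee and Li (2026) raise for that regime would require a different comparison.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics, 4}, 384--414.
\item Chang, H.-H., \& Ying, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. \emph{Annals of Statistics, 37}, 1466--1488.
\item Chen, K., Hu, I., \& Ying, Z. (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. \emph{Annals of Statistics, 27}, 1155--1163.
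\item Freise, F., Gaffke, N., \& Schwabe, R. (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. \emph{Annals of Statistics, 49}, 702--722.
\item Hall, P., \& Heyde, C. C. (1980). \emph{Martingale limit theory and its application}. Academic Press.
\item Lee, S., \& Li, X. (2026). On the asymptotics of item selection in multidimensional computerized adaptive testing. arXiv:2608.00201.
\item Li, X., \& Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602. (Lee and Li cite the 2025 version.)
\item Madan, V., Singh, M., Tantipongpipat, U., \& Xie, W. (2019). Combinatorial algorithms for optimal design. \emph{Proceedings of Machine Learning Research, 99}, 2210--2258.
\item Mulder, J., \& van der Linden, W. J. (2009). Multidimensional adaptive testing with optimal design criteria for item selection. \emph{Psychometrika, 74}, 273--296.
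\item Mussmann, S. (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
\item Pronzato, L. (2010). One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. \emph{Metrika, 71}, 219--238.
\item van der Linden, W. J. (1999). Multidimensional adaptive testing with a minimum error-variance criterion. \emph{Journal of Educational and Behavioral Statistics, 24}, 398--412.
\item Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. \emph{Annals of Mathematical Statistics, 41}, 1655--1664.
\end{list}

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

We first remove the weights. Choose $\kappa>0$ with $\|W^{-1/2}\alpha_j\|\le\kappa$ for all $j$, and replace $\theta$ by $\kappa W^{1/2}\theta$ and $\alpha_j$ by $\kappa^{-1}W^{-1/2}\alpha_j$. The response probabilities do not change, and the assumptions are preserved. The unweighted trace criterion and squared error in the new coordinates are $\kappa^2$ times the weighted ones in the old coordinates. So in both theorems we may assume
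\[
W=I_d,\qquad \Phi=\tr,\qquad \|\alpha_j\|\le1\ \text{ for all } j.
\]
The gradient $\nabla\log w_j=(1-2p_j)\alpha_j$ then has norm at most $1$. Hence, for all $\theta$ and $\theta'$,
\begin{equation}\label{eq:compare}
w_j(\theta)\le e^{\|\theta-\theta'\|}\,w_j(\theta'),\qquad
\Lambda_t(\theta)\preceq e^{\|\theta-\theta'\|}\,\Lambda_t(\theta').
\end{equation}
Throughout, put
\[
f_t=\tr\{\Lambda_t(\theta^*)^{-1}\},\qquad \Delta_t=\hat\theta_t-\theta^*,\qquad
\rho_t=e^{\|\Delta_t\|},\qquad R=e^{\operatorname{diam}\Theta},
\]
so that $1\le\rho_t\le R$. The first lemma concerns the selection rule and involves no probability.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{a:r1}, \ref{a:compact}, and \ref{a:span} hold. There is a continuous function $g:[1,\infty)\times[0,\infty)\to(0,\infty)$, depending only on $V$ and satisfying $g(1,0)\ge1/V$, such that under rule \eqref{eq:rule}
\begin{equation}\label{eq:step}
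\frac1{f_{t+1}}-\frac1{f_t}\ge g(\rho_t,f_t)\qquad\text{for all }t\ge t_0.
\end{equation}
\end{lemma}

\begin{proof}
For positive definite $B$ and $\|x\|\le1$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\tr B-\tr\{(B^{-1}+xx^\top)^{-1}\}=\frac{\|Bx\|^2}{1+x^\top Bx},
\qquad 0\le x^\top Bx\le\tr B.
\end{equation}
Fix $t$, write $\rho=\rho_t$, $f=f_t$, and $j=j_{t+1}$, and set
\begin{align*}
\Sigma&=\Lambda_t(\theta^*)^{-1}, & U&=\Sigma/\tr\Sigma, & v_a&=w_a(\theta^*)^{1/2}\alpha_a,\\
\hat\Sigma&=\Lambda_t(\hat\theta_t)^{-1}, & \hat U&=\hat\Sigma/\tr\hat\Sigma, & \hat v_a&=w_a(\hat\theta_t)^{1/2}\alpha_a.
\end{align*}
These vectors have norm at most $1$, and both $U$ and $\hat U$ lie between $0$ and $I_d$. By \eqref{eq:compare}, $\rho^{-1}\Sigma\preceq\hat\Sigma\preceq\rho\Sigma$, and
\begin{equation}\label{eq:U}
\tr\hat\Sigma\le\rho f,\qquad \rho^{-2}U\preceq\hat U\preceq\rho^2U,\qquad
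\hat v_a=s_av_a\ \text{ with }\ \rho^{-1/2}\le s_a\le\rho^{1/2}.
\end{equation}

\emph{Step 1: progress at the estimate.} Let $\pi$ minimize $F$, and let $A=A(\pi)$. The Cauchy--Schwarz inequality for the matrices $A^{-1/2}$ and $A^{1/2}\hat U$ gives
\[
1=(\tr\hat U)^2\le\tr(A^{-1})\tr(\hat UA\hat U)
=V\sum_a\pi_a\|\hat Uv_a\|^2\le\rho V\max_a\|\hat U\hat v_a\|^2.
\]
By \eqref{eq:sm}, the selected type $j$ maximizes $\|\hat U\hat v_a\|^2/(1+\hat v_a^\top\hat\Sigma\hat v_a)$ over $a$, and every denominator lies in $[1,1+\rho f]$. Therefore
\begin{equation}\label{eq:gamma}
\|\hat U\hat v_j\|^2\ge\gamma:=\frac1{\rho V(1+\rho f)}.
\end{equation}

\emph{Step 2: transfer to the true ability.} We compare $\|\hat U\hat v_j\|$ with $\|Uv_j\|$ in two ways. The first is useful for every $\rho$. From $\hat U^2\preceq\hat U$, then \eqref{eq:U}, and then $\|v_j\|\le1$,
\begin{equation}\label{eq:far}
\|\hat U\hat v_j\|^2\le\hat v_j^\top\hat U\hat v_j\le\rho^3\,v_j^\top Uv_j\le\rho^3\|Uv_j\|.
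\end{equation}
The second is sharp as $\rho\to1$. By \eqref{eq:U}, $\pm(\hat U-U)\preceq(\rho^2-1)I_d$ and $\|\hat v_j-v_j\|\le\rho^2-1$. Thus
\begin{equation}\label{eq:near}
\|\hat U\hat v_j-Uv_j\|\le\|(\hat U-U)\hat v_j\|+\|U(\hat v_j-v_j)\|\le2(\rho^2-1).
\end{equation}

\emph{Step 3: the reciprocal.} Apply \eqref{eq:sm} with $B=\Sigma$ and $x=v_j$, and then use \eqref{eq:gamma}--\eqref{eq:near}. This gives $f_{t+1}\le f$ and
\[
\frac1{f_{t+1}}-\frac1f\ \ge\ \frac{f-f_{t+1}}{f^2}\ \ge\ \frac{\|Uv_j\|^2}{1+f}
\ \ge\ \frac{\bigl(\max\{\rho^{-3}\gamma,\ \sqrt\gamma-2(\rho^2-1)\}\bigr)^2}{1+f}.
\]
Define $g(\rho,f)$ to be the last expression, which is continuous. The first entry of the maximum shows that $g>0$, and the second shows that $g(1,0)\ge1/V$.
\end{proof}

We next record two moments of the score, valid under any rule. Write
\[
S_t=\nabla\ell_t(\theta^*)=\sum_{s=1}^t\xi_s,\qquad \xi_s=(Y_s-p_{j_s}(\theta^*))\alpha_{j_s}.
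\]
We have $\|\xi_s\|\le1$. Given $(H_{s-1},j_s)$, the vector $\xi_s$ has mean $0$ and covariance $\I_{j_s}(\theta^*)$. It follows that
\begin{equation}\label{eq:score}
\E[S_tS_t^\top]=\E\Lambda_t(\theta^*),\qquad \E\|S_t\|^4\le3t^2.
\end{equation}
The identity holds because the $\xi_s$ are uncorrelated, and it gives $\E\|S_t\|^2\le t$. For the inequality, square $\|S_{t+1}\|^2\le(\|S_t\|^2+1)+2S_t^\top\xi_{t+1}$. The cross term has mean zero, so $\E\|S_{t+1}\|^4\le\E\|S_t\|^4+6t+1$, and induction finishes the bound.

The second lemma concerns the estimator.

\begin{lemma}\label{lem:ml}
Let Assumption \ref{a:compact} hold. Under any rule, suppose there are constants $c>0$ and $T'$ such that $\Lambda_T(\theta^*)\succeq cTI_d$ almost surely for all $T\ge T'$.
\begin{enumerate}
\item $\Delta_T\to0$ almost surely.
\item If also $\Lambda_T(\theta^*)/T\to B$ almost surely for a nonrandom matrix $B$, then
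\[
\sqrt T\Delta_T-B^{-1}S_T/\sqrt T\to0\ \text{ in }L^2,\qquad T\,\E\|\Delta_T\|^2\to\tr(B^{-1}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_T=T^{-1}\int_0^1\Lambda_T(\theta^*+u\Delta_T)\,du$. From $\nabla^2\ell_T=-\Lambda_T$ and \eqref{eq:compare},
\begin{equation}\label{eq:taylor}
\nabla\ell_T(\hat\theta_T)=S_T-TG_T\Delta_T,\qquad
\rho_T^{-1}\Lambda_T(\theta^*)\preceq TG_T\preceq\rho_T\Lambda_T(\theta^*).
\end{equation}

1. The segment from $\theta^*$ to $\hat\theta_T$ lies in $\Theta$, and $\ell_T$ is largest on it at $\hat\theta_T$. So $\Delta_T^\top\nabla\ell_T(\hat\theta_T)\ge0$, even if $\hat\theta_T$ is on the boundary. For $T\ge T'$, \eqref{eq:taylor} now gives
\[
(c/R)\,T\|\Delta_T\|^2\le T\Delta_T^\top G_T\Delta_T\le\Delta_T^\top S_T\le\|\Delta_T\|\,\|S_T\|.
\]
By \eqref{eq:score},
\begin{equation}\label{eq:fourth}
\E\|\Delta_T\|^4\le3(R/c)^4\,T^{-2}.
\end{equation}
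Summing over the distinct lengths $T$ shows that $\sum_T\|\Delta_T\|^4$ is almost surely finite. Hence $\Delta_T\to0$ almost surely.

2. Put $Z_T=S_T/\sqrt T$, which is bounded in $L^4$. Almost surely $\rho_T\to1$, so $G_T\to B\succeq cI_d$ by \eqref{eq:taylor}. Also, almost surely $\hat\theta_T$ is eventually interior to $\Theta$, and then $\nabla\ell_T(\hat\theta_T)=0$ and
\[
\sqrt T\Delta_T-B^{-1}Z_T=(G_T^{-1}-B^{-1})Z_T.
\]
The left side therefore tends to $0$ in probability. It is bounded in $L^4$ by \eqref{eq:fourth}, so it tends to $0$ in $L^2$. Finally, $0\preceq\Lambda_T(\theta^*)/T\preceq I_d$, so \eqref{eq:score} and bounded convergence give
\[
\E\|B^{-1}Z_T\|^2=\tr\bigl\{B^{-2}\,\E\Lambda_T(\theta^*)/T\bigr\}\to\tr(B^{-1}).
\]
By the $L^2$ approximation, $T\,\E\|\Delta_T\|^2$ has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Under rule \eqref{eq:rule}, we sum \eqref{eq:step} twice.

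The sequence $(f_t)_{t\ge t_0}$ is nonincreasing, and $f_{t_0}$ has finitely many possible values. So $f_t\le\bar f$ for a constant $\bar f$. Let $c_0>0$ be the minimum of $g$ on $[1,R]\times[0,\bar f]$. Summing \eqref{eq:step} gives, along every response sequence,
\[
\lambda_{\min}(\Lambda_t(\theta^*))\ge1/f_t\ge c_0(t-t_0).
\]
Thus $f_t\to0$. Moreover, Lemma~\ref{lem:ml} applies to all lengths $t\ge2t_0$ with $c=c_0/2$, so $\rho_t\to1$ almost surely.

It follows that $g(\rho_t,f_t)\to g(1,0)\ge1/V$ almost surely. Summing \eqref{eq:step} again and dividing by $t$ gives $\liminf_t 1/(tf_t)\ge1/V$. But $\Lambda_t(\theta^*)=tA(\bar\pi_t)$, so $tf_t=F(\bar\pi_t)\ge V$. Hence $F(\bar\pi_t)\to V$. By continuity of $F$,
\begin{equation}\label{eq:limitpoints}
\text{almost surely, every limit point of }(\bar\pi_t)\text{ minimizes }F.
\end{equation}

1. The simplex is compact, so Statement~1 follows from \eqref{eq:limitpoints}.

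2. Fix $T$ and an arbitrary rule. There are finitely many histories $h$. Each has probability $q(h)\exp\ell_T(\theta;h)$, where $q(h)$ is the product of the selection probabilities and is free of $\theta$. We may take $\tilde\theta_T$ to be a function of $h$, since averaging out any further randomization preserves the mean and does not increase the risk. Differentiating the finite sum $\E_\theta\tilde\theta_T=\theta$ at $\theta^*$ gives $\E[\tilde\theta_TS_T^\top]=I_d$. As $\E S_T=0$, the error $D=\tilde\theta_T-\theta^*$ satisfies $\E[DS_T^\top]=I_d$.

By \eqref{eq:score}, $K=\E[S_TS_T^\top]$ equals $TA(\E\bar\pi_T)$. This matrix is invertible: if $Ku=0$, then $S_T^\top u=0$ almost surely, and so $u=\E[DS_T^\top]u=0$. The usual Cram\'er--Rao computation now gives
\[
0\le\E\|D-K^{-1}S_T\|^2=\E\|D\|^2-\tr(K^{-1}).
\]
Therefore $T\,\E\|D\|^2\ge F(\E\bar\pi_T)\ge V$.

3. The map $A\mapsto\tr(A^{-1})$ is strictly convex on positive definite matrices, because its second derivative in a symmetric direction $X\ne0$ is $2\|A^{-1/2}XA^{-1}\|_{\mathrm F}^2>0$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. So all minimizers $\pi$ of $F$ share one matrix $A(\pi)=A^*$. By \eqref{eq:limitpoints} and compactness, $\Lambda_T(\theta^*)/T=A(\bar\pi_T)\to A^*$ almost surely. The second part of Lemma~\ref{lem:ml} gives $T\,\E\|\Delta_T\|^2\to\tr\{(A^*)^{-1}\}=V$.
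\end{proof}

For Theorem~\ref{thm:normal} only, we use the following case of the martingale central limit theorem (Hall \& Heyde, 1980, Corollary~3.1). Suppose the entries in row $T$ of a martingale difference array are bounded in absolute value by constants $\varepsilon_T\to0$, and the sum of their conditional variances converges in probability to a constant $\sigma^2$. Then the row sums converge in distribution to $\mathcal N(0,\sigma^2)$.

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Assumption~\ref{a:growth} and \eqref{eq:compare} give $\Lambda_T(\theta^*)\succeq(c/R)TI_d$ for $T\ge T'$, so Statement~1 is the first part of Lemma~\ref{lem:ml}. Then $\rho_T\to1$, and Assumption~\ref{a:stable} and \eqref{eq:compare} give $\Lambda_T(\theta^*)/T\to\I_\infty$ almost surely. The second part of the lemma yields Statement~3, and shows that $\sqrt T\Delta_T-\I_\infty^{-1}S_T/\sqrt T\to0$ in $L^2$.

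For $u\in\mathbb{R}^d$, the martingale differences $u^\top\xi_s/\sqrt T$, $s\le T$, are bounded by $\|u\|/\sqrt T$. Their conditional variances sum to $u^\top\Lambda_T(\theta^*)u/T$, which tends to $u^\top\I_\infty u$. By the central limit theorem above and the Cram\'er--Wold device, $S_T/\sqrt T\to\mathcal N(0,\I_\infty)$ in distribution. Statement~2 follows.
\end{proof}

\end{document}
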